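# Optimal Sample Complexity of Robust Chance-Constrained Optimization using Gaussian Mixtures with Continuous and Finite Parameter Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much data is needed to certify a linear chance constraint at risk level $\varepsilon$ when its coefficients follow an unknown Gaussian mixture. Without a model, order $1/\varepsilon$ samples are required. Suppose that the mixing law is arbitrary, the component means are bounded, and the covariances lie in a semidefinite interval of ratio $\kappa>1$. Then the minimax sample size is $\varepsilon^{-\alpha(\kappa)+o(1)}$, where $\alpha$ is given by an explicit elliptic integral. It satisfies $\alpha(\kappa)<1$ exactly when $\kappa<2$. For a known common covariance, the sample size is subpolynomial in $1/\varepsilon$, and we find the leading constant in its logarithm.

For $K$ components with weights bounded below and arbitrary means and covariances, the sample size has order $\delta^{-2}\log^{4K-2}(1/\varepsilon)$, where $\delta$ is the relative slack in the risk. One construction of the ambiguity set attains all these rates, with nearly linear dependence on the dimension. In contrast, a parameter-space Wasserstein ball calibrated to contain the true distribution needs $\exp(\varepsilon^{-c})$ samples.

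## 1. Introduction

We consider the linear chance-constrained program
$$
\min_{x\in\mathcal X}\ c^\top x\quad\text{s.t.}\quad P[\xi^\top x>b]\le\varepsilon, \tag{CC}
$$
where the law $P$ of $\xi\in\mathbb R^n$ is known only through $N$ independent samples.

Dey and Mehrotra [1] model $P$ as a Gaussian mixture. They protect the constraint against all mixing laws in a Wasserstein-2-type ball over a compact set of means and covariances. Their motivation is statistical: data are limited, and a finite sample misses rare regimes. They develop duality theory and an algorithm, and study the radius experimentally.

This leaves open whether the mixture assumption lets us certify a constraint against violations too rare to appear in the data, and which ambiguity set does so with the fewest samples. We answer both questions.

### 1.1 Gaussian Mixture Models and Certificates

A decision $x\ne0$ violates the constraint on the open half-space $H=\{\xi:\xi^\top x>b\}$. A *certificate* maps the sample to a family $\mathcal A$ of accepted half-spaces. For $\delta\in(0,1)$, it is *valid* if
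$$
\{H:P(H)\le(1-\delta)\varepsilon\}\ \subseteq\ \mathcal A\ \subseteq\ \{H:P(H)\le\varepsilon\}.
$$
Optimizing over accepted decisions then gives a feasible solution of (CC). Its cost is at most the optimal cost at risk $(1-\delta)\varepsilon$.

For a model $\mathcal M$, let $N^*(\mathcal M)$ be the least $N$ for which some certificate is valid with probability at least $0.9$ under every $P\in\mathcal M$.

Following the support sets used in [1], let
$$
\mathcal S=\Theta\times\{\Sigma:\Sigma_-\preceq\Sigma\preceq\Sigma_+\},
$$
with $\Theta$ compact and convex and $0\prec\Sigma_-\preceq\Sigma_+$. Define
$$
\kappa=\lambda_{\max}(\Sigma_-^{-1}\Sigma_+),\qquad D=\operatorname{diam}(\Sigma_-^{-1/2}\Theta).
$$
We study three models:

- $\mathcal C(\mathcal S)$ contains all mixtures $\int\mathcal N(m,\Sigma)\,d\Lambda$ with $\Lambda$ a probability measure on $\mathcal S$.
- $\mathcal C_K(\mathcal S)$ contains those for which $\Lambda$ has at most $K$ atoms.
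- $\mathcal F(K,w)$ contains all mixtures of at most $K$ nondegenerate Gaussians with weights at least $w$. Their parameters need not be bounded or separated.

### 1.2 Contributions

Throughout, put $L=\log(1/\varepsilon)$ and
$$
k=\Big(\frac2\kappa-1\Big)_+,\qquad \alpha(\kappa)=1-\int_0^k\sqrt{\frac{k^2-x^2}{1-x^2}}\,dx. \tag{1}
$$
Table 1 lists the results. Each row has matching upper and lower bounds.

**Table 1.** Minimax sample size as $\varepsilon\to0$, in fixed dimension.

| Model | $N^*$ |
|---|---|
| $\mathcal C(\mathcal S)$, $\kappa>1$ | $\varepsilon^{-\alpha(\kappa)+o(1)}$ |
| $\mathcal C(\mathcal S)$, $\kappa=1$, $D>0$ | $\exp\big((D/\sqrt8+o(1))\sqrt L\log L\big)$ |
| $\mathcal C_K(\mathcal S)$, $K\ge2$, $\kappa>1$ | $\varepsilon^{-(1-k)+o(1)}$ |
| $\mathcal F(K,w)$, fixed $w\le1/(2K-1)$ | order $\delta^{-2}L^{4K-2}$, for $\delta\le1/2$ |

**1.2.1 Continuous parameter support.** The mixture assumption saves a power of $1/\varepsilon$ if and only if $\kappa<2$. For $\kappa=1.1,\ 1.25,\ 1.5$, the exponent $\alpha$ is approximately $0.41,\ 0.70,\ 0.91$. For any fixed number $K\ge2$ of components with unrestricted weights, the corresponding exponents are $0.18,\ 0.40,\ 0.67$. The difference is the statistical price of continuous support. At the covariance ratios $4$ and $9$ used in [1], there is no polynomial saving in the worst case.

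**1.2.2 Finite mixtures.** A lower bound on the weights reduces the sample size exponentially, even if components merge or are arbitrarily ill-conditioned. The main tool is a sharp extrapolation inequality for signed sums of Gaussians (Theorem 3).

**1.2.3 Ambiguity set design.** All upper bounds are attained by the set of mixtures that fit the empirical probabilities of half-spaces. A Wasserstein-2-type ball used as a confidence region is exponentially worse even than using no model (Proposition 1).

### 1.3 Organization

Section 2 reviews related work. Section 3 defines the ambiguity set and reduces the problem to one dimension. Sections 4 and 5 treat continuous and finite mixtures, and Section 6 treats the Wasserstein ball. The appendices contain known tools and one deferred proof.

### 1.4 Notations and Basic Definitions

We write $\phi$ for the standard normal density, $\Psi$ for its upper tail, and $\mathrm{He}_j$ for the monic Hermite polynomials. For a measure $P$ on $\mathbb R$, put $\bar P(t)=P((t,\infty))$. Positive constants $c,C$ may change from line to line.

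A *Gaussian sum with $J$ terms* is a signed measure $\omega=\sum_{j=1}^Jc_j\mathcal N(m_j,\sigma_j^2)$ with real $c_j$ and $\sigma_j>0$. Its norm $\|\omega\|$ is the $L^1$ norm of its density.

## 2. Literature Review

### 2.1 Data-Driven Chance-Constrained Optimization

Scenario and sample approximation methods are distribution-free and use at least order $1/\varepsilon$ samples [2, 3]. Smaller samples have been obtained by changing the sampling distribution [4], by rescaling decisions under tail assumptions [5], and in regular parametric families [6]. Gaussian mixtures are not a regular family, because their Fisher information degenerates when components merge.

Algorithms for a known mixture appear in [7]. The ambiguity set of [1] builds on the mixture distance of Delon and Desolneux [8]. Ours is a goodness-of-fit region in the spirit of [9], intersected with the model.

### 2.2 Estimation and Testing of Gaussian Mixtures

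The first $4K-2$ moments identify a univariate mixture of $K$ Gaussians [10, 11]. The preprint [12] shows that this order is sharp and controls parameter error by moment error on bounded parameter sets. It is the closest work to Theorem 2(i), whose exponent has the same origin. Parameters converge much more slowly than $N^{-1/2}$. We show that the relative error of tail probabilities keeps the rate $N^{-1/2}$, with no bounds on the parameters.

We borrow multiscale clustering of components from Heinrich and Kahn [13], and moment matching from the literature represented by [14]. The critical variance ratio $2$ is familiar from sparse mixture detection [15], which also supplies the alternative used for the lower bound in Theorem 2(ii).

### 2.3 Linear Functionals and Analytic Extrapolation

For convex models, a Hellinger modulus of continuity governs the estimation of linear functionals [16, 17]. That principle does not evaluate the modulus, which is the task of Section 4. Extrapolation of completely monotone functions is studied in [18]. Our problem differs in requiring relative accuracy at a point that moves to infinity. We use rational interpolation at equilibrium nodes in an external field, a method associated with Gonchar and Rakhmanov [19]; see also [20].

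## 3. Ambiguity Set and Reduction to One Dimension

### 3.1 A Half-Space Ambiguity Set

Let $P_N$ be the empirical law, and put
$$
\eta_0=C_0\sqrt{n/N},\qquad \eta_1=C_0\sqrt{n\log(2N)/N}.
$$
Define
$$
\mathfrak D_N=\Big\{Q\in\mathcal M:\ |Q(H)-P_N(H)|\le\frac{\eta_0}2,\ \ \big|\sqrt{Q(H)}-\sqrt{P_N(H)}\big|\le\frac{\eta_1}4\ \ \text{for all }H\Big\}. \tag{2}
$$
By Appendix A.1, a universal $C_0$ ensures $P\in\mathfrak D_N$ with probability at least $0.9$. The *robust certificate* accepts $H$ if $Q(H)\le\varepsilon$ for every $Q\in\mathfrak D_N$.

Call two univariate laws $P,Q$ *confusable at $t$* if $\bar Q(t)=\varepsilon$, $\bar P(t)\le(1-\delta)\varepsilon$, and every open half-line $H$ satisfies
$$
|P(H)-Q(H)|\le\min\big\{\eta_0,\ \eta_1\sqrt{P(H)+Q(H)}\big\}. \tag{3}
$$
For such a pair we write $F=\bar Q-\bar P$ and $f=-F'$. In particular, $F(t)\ge\delta\varepsilon$.

**Lemma 1.** If no two members of $\mathcal M$ have confusable projections on a common direction, the robust certificate is valid with probability at least $0.9$.

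*Proof.* Suppose $P\in\mathfrak D_N$. Then every accepted half-space has risk at most $\varepsilon$. If a half-space with $P(H)\le(1-\delta)\varepsilon$ is rejected, some $Q\in\mathfrak D_N$ has $Q(H)>\varepsilon$. Shrink $H$ by translation until $Q(H)=\varepsilon$. Since (2) implies (3), the projections of $P$ and $Q$ are confusable. ∎

By (3), a confusable pair satisfies $\delta\varepsilon\le\eta_1\sqrt{2\varepsilon}$. Hence
$$
N^*(\mathcal M)\le\varepsilon^{-1+o(1)} \tag{4}
$$
for each of our models.

**Remark 1.** The proof uses only half-spaces parallel to $H$, so the other constraints in (2) may be dropped when testing $H$. For $\mathcal C(\mathcal S)$, the test then becomes a linear program with $O(N)$ constraints over the law of $(x^\top m,x^\top\Sigma x)$ on a rectangle.

### 3.2 Normalization of Projections

Put $R=D/2$. After an affine change of variable, the projections of $\mathcal C(\mathcal S)$ on a given direction have component means in $[-R,R]$ and variances in $[1,\kappa]$. For small $\varepsilon$, a confusable pair therefore satisfies $\Psi(t+R)\le\varepsilon\le\Psi((t-R)/\sqrt\kappa)$. Consequently
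$$
t=O(\sqrt L),\qquad t^2/2\ge L-O(t), \tag{5}
$$
and $t\sim\sqrt{2L}$ when $\kappa=1$. These bounds do not involve $n$.

Conversely, simultaneous diagonalization of $\Sigma_-$ and $\Sigma_+$ embeds every centered univariate mixture with variances in $[1,\kappa]$ in $\mathcal C(\mathcal S)$. In suitable affine coordinates, the other $n-1$ coordinates are independent standard normals and carry no information. When $\kappa=1$, a diameter of $\Sigma_-^{-1/2}\Theta$ similarly embeds unit-variance mixtures with means in an interval of length $D$. Univariate lower bounds thus suffice.

### 3.3 Two-Point Lower Bounds

For laws with densities $p,q$, put $\chi(P,Q)=\int(p-q)^2/(p+q)$.

**Lemma 2.**

(a) If $P,Q\in\mathcal M$ satisfy $P(H)\le(1-\delta)\varepsilon$ and $Q(H)>\varepsilon$, then $N^*(\mathcal M)\ge1/(2\chi(P,Q))$.

(b) Let $\varepsilon\to0$ with $\delta$ fixed. Let $G_0$ be a Gaussian with density $g_0$ and $\bar G_0(t)=(1-\delta)\varepsilon/2$. Let $\omega=G_*+\sum_jc_jG_j$ be a Gaussian sum with density $f$ such that $\bar G_j(t)\ge\bar G_0(t)$ and
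$$
\varepsilon+\sum_j|c_j|\bar G_j(t)=o(\bar G_*(t)).
$$
Then for small $\varepsilon$, some mixtures $P,Q$ of these Gaussians satisfy the inequalities in (a) with $H=(t,\infty)$, and
$$
\chi(P,Q)\le\frac{4\varepsilon^2}{\bar G_*(t)^2}\int\frac{f^2}{g_0}.
$$

*Proof.* (a) A certificate distinguishes the two laws, so their $N$-fold products have total variation distance at least $0.8$. The square of this distance is at most $N\int(\sqrt p-\sqrt q)^2\le N\chi(P,Q)$.

(b) Put $a=2\varepsilon/\bar G_*(t)$. Assign the terms of $a\omega$ with positive coefficients to $Q$, and the negatives of the other terms to $P$. The hypotheses give $a(1+\sum|c_j|)=o(1)$, so we can complete both measures to probability laws using $G_0$.

Then $\bar Q(t)\ge2\varepsilon$, $\bar P(t)\le(1-\delta)\varepsilon/2+o(\varepsilon)$, and $p+q\ge g_0$. Since $q-p=a(f-g_0\int f)$, we have $\int(q-p)^2/g_0\le a^2\int f^2/g_0$. ∎

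These lower bounds also apply to methods that return only a decision. For the problem $\min\{b:\bar P(b)\le\varepsilon\}$, a solution with the guarantee of Section 1.1 must be at most $t$ under $P$ and greater than $t$ under $Q$.

## 4. Mixtures with Continuous Parameter Support

**Theorem 1.** Fix $\mathcal S$ and $\delta\in(0,1)$, and let $\varepsilon\to0$.

(i) If $\kappa>1$, then $N^*(\mathcal C(\mathcal S))=\varepsilon^{-\alpha(\kappa)+o(1)}$.

(ii) If $\kappa=1$ and $D>0$, then $\log N^*(\mathcal C(\mathcal S))=(D/\sqrt8+o(1))\sqrt L\log L$.

The robust certificate attains both rates. In any dimension it suffices that $N/\log(2N)$ be $n$ times the stated sample size, with $o(1)$ depending only on $\kappa,D,\delta$.

The substitution behind part (i) is
$$
y=u^2/4,\qquad \zeta=2/v-1,\qquad e^{-u^2/(2v)}=e^{-y}e^{-\zeta y}. \tag{6}
$$
For $\kappa<2$, it maps variances $v\in[1,\kappa]$ to $\zeta\in[k,1]$. The factor $e^{-y}$ is proportional to $\sqrt{\phi(u)}$, the scale of the sampling noise. We must therefore extrapolate a superposition of the functions $e^{-\zeta y}$. Both bounds come from the interpolation nodes constructed next.

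### 4.1 Construction of Interpolation Nodes

We use two choices of an interval $I$, a factor $e(w,x)$, and a measure $\nu$ on $I$. In both, $U(w)=\int\log|e(w,x)|\,d\nu(x)$.

*Case A.* For $0<\lambda\le a<1$ and $\operatorname{Re}w\ge0$, take
$$
I=[a,1],\quad e(w,x)=\frac{w-x}{w+x},\quad d\nu=\frac{(x^2-\lambda^2)\,dx}{\pi\sqrt{(x^2-a^2)(1-x^2)}},\quad h=U+\operatorname{Re}w.
$$

*Case B.* For $0<a\le\lambda$, take
$$
I=[-a,a],\quad e(w,x)=w-x,\quad d\nu=\frac{(\lambda-x)\,dx}{\pi\sqrt{a^2-x^2}},\quad h=U-\operatorname{Re}w.
$$
In Case B, $\nu$ has total mass $\lambda$.

**Lemma 3.** The function $h$ is continuous and equals a constant $h_0$ on $I$. In Case A,
$$
h(s)=\int_0^s\frac{\lambda^2-x^2}{\sqrt{(a^2-x^2)(1-x^2)}}\,dx\qquad(0\le s\le a). \tag{7}
$$
In Case B with $\lambda=a$, $h$ is strictly decreasing on $[a,\infty)$.

If $\lambda\ne a$, then for every small $c>0$ there are ellipses $\Gamma'$ inside $\Gamma$, with foci at the endpoints of $I$, such that $h\le h_0+c$ on $\Gamma'$ and $h\ge h_0+4c$ on $\Gamma$. In Case A they lie in $\operatorname{Re}w>0$.

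*Proof.* The density of $\nu$ belongs to $L^{3/2}$, so $U$ is continuous. Off $I$, we can write $h=\operatorname{Re}\mathcal H$ locally with $\mathcal H$ analytic.

The arcsine law on $[x_-,x_+]$ has Cauchy transform $((w-x_-)(w-x_+))^{-1/2}$. Applying this formula, in the variable $x^2$ for Case A, gives
$$
\mathcal H'(w)=\frac{w^2-\lambda^2}{\sqrt{(w^2-a^2)(w^2-1)}}\quad\text{(A)},\qquad \mathcal H'(w)=\frac{\lambda-w}{\sqrt{w^2-a^2}}\quad\text{(B)}.
$$
The roots behave like $w^2$ and $w$ at infinity. In Case A the root is negative on $(0,a)$ and $h(0)=0$, which proves (7). The monotonicity in Case B is immediate.

Parametrize the exterior of $I=[x_-,x_+]$ by
$$
w=\tfrac12(x_++x_-)+\tfrac12(x_+-x_-)\cosh\tau,\qquad \operatorname{Re}\tau>0.
$$
Then
$$
\frac{d\mathcal H}{d\tau}=\frac{w^2-\lambda^2}{\sqrt{(w+a)(w+1)}}\quad\text{(A)},\qquad \frac{d\mathcal H}{d\tau}=\lambda-w\quad\text{(B)}.
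$$
This derivative extends analytically across $\operatorname{Re}\tau=0$ and is real there. Hence $h$ is constant on $I$.

If $\lambda\ne a$, the derivative is strictly positive on $\operatorname{Re}\tau=0$. Thus $h>h_0$ on an ellipse $\Gamma=\{\operatorname{Re}\tau=\tau_0\}$ with $\tau_0$ small. Continuity provides $\Gamma'$. ∎

For a large parameter $Y$, let $x_1$ be the left endpoint of $I$. Choose $x_1<\dots<x_J$ in $I$ with $\nu([x_j,x_{j+1}])=1/Y$ and $J$ maximal. Thus $J=Y\nu(I)+O(1)$. Put
$$
B(w)=\prod_{j=1}^Je(w,x_j).
$$

**Lemma 4.** Locally uniformly off $I$, we have $\log|B|=YU+o(Y)$. Moreover, $|B'(x_j)|\ge c\,e^{YU(x_j)}$ for every $j$.

*Proof.* The measures $Y^{-1}\sum_j\delta_{x_j}$ converge weakly to $\nu$, which gives the first claim.

The quantity $|e(x_j,x)|$ increases as $x$ moves away from $x_j$ in either direction. Compare each node $x_i\ne x_j$ with its adjacent cell on the side facing $x_j$. This gives
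$$
\sum_{i\ne j}\log|e(x_j,x_i)|\ge Y\int_{x_1}^{x_J}\log|e(x_j,x)|\,d\nu(x)\ge YU(x_j)-O(1).
$$
The last step holds because the omitted mass is at most $1/Y$ and the integrand is bounded above. Finally, $|\partial_we(x_j,x_j)|\ge1/2$. ∎

Put $E(w)=B(w)e^{wY}$ in Case A and $E(w)=B(w)e^{-wY}$ in Case B. For $\lambda\ne a$, the two lemmas and the maximum principle give
$$
|E|\le e^{(h_0+c+o(1))Y}\ \text{ inside }\Gamma',\qquad |E|\ge e^{(h_0+4c-o(1))Y}\ \text{ on }\Gamma. \tag{8}
$$

### 4.2 Upper Bound for Varying Covariances

The next lemma recovers a value at $Y$ from a weighted integral with exponentially small weights.

**Lemma 5.** Let $1<\kappa<2$, $\alpha=\alpha(\kappa)$ and $0<\vartheta<1-\alpha$. There are $c>0$ and a complex neighborhood $\mathcal V$ of $[k,1]$ such that, for every large $Y$, some $g\in L^2(0,Y)$ satisfies
$$
\|g\|_2\le e^{-(1-\alpha-\vartheta)Y},\qquad \Big|e^{-\zeta Y}-\int_0^Yg(y)e^{-\zeta y}\,dy\Big|\le e^{-cY}|e^{-\zeta Y}|\quad(\zeta\in\mathcal V).
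$$

*Proof.* Use Case A with $a=k$. By (1) and (7), we can choose $\lambda<k$ with $h_0>1-\alpha-\vartheta$. Take $c<h_0$ in Lemma 3, and let $\mathcal V$ be the interior of $\Gamma'$. Define
$$
G(\zeta)=\frac1{2\pi i}\oint_\Gamma\frac{B(w)-B(\zeta)}{E(w)(w-\zeta)}\,dw,\qquad A(\zeta)=\frac1{2\pi i}\oint_\Gamma\frac{dw}{E(w)(w-\zeta)}.
$$
Partial fractions for $B$ show that $G$ is a linear combination of the functions $1/(\zeta+x_j)$. It is therefore the Laplace transform of a linear combination $g$ of the functions $e^{-x_jy}$.

Cauchy's formula gives $G=e^{-\zeta Y}-BA$ inside $\Gamma$ and $G=-BA$ outside. By (8),
$$
|A(\zeta)|\le \frac{e^{-(h_0+4c-o(1))Y}}{\operatorname{dist}(\zeta,\Gamma)}.
$$
We apply this bound in three places.

1. On $\mathcal V$, (8) gives $|G(\zeta)-e^{-\zeta Y}|\le e^{-(3c-o(1))Y}|e^{-\zeta Y}|$.
2. On the imaginary axis, $|B|=1$. Plancherel's theorem gives $\|g\|_{L^2(0,\infty)}\le e^{-h_0Y}$.
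3. On $-\Gamma$, we have $|E|\le1$, because $E(-\zeta)=1/E(\zeta)$. This contour lies in the left half-plane and encloses the poles of $G$. The formula $g(y)=\frac1{2\pi i}\oint_{-\Gamma}G(\zeta)e^{\zeta y}d\zeta$ then gives $|g(y)|\le e^{-h_0Y}$ for $y\ge Y$.

By the third bound, truncating $g$ at $Y$ changes its Laplace transform on $\mathcal V$ by at most $Ce^{-h_0Y}|e^{-\zeta Y}|$. Since $c<h_0$, the claim follows. ∎

*Proof of Theorem 1(i), upper bound.* By (4), we may assume $\kappa<2$. Fix a small $\vartheta>0$, suppose $\eta_1^2\le\varepsilon^{\alpha+3\vartheta}$, and let $P,Q$ be confusable at $t$. We derive a contradiction for small $\varepsilon$.

*Step 1: passing to densities.* Between $t$ and $t+1$, each component's tail is multiplied by at most $e^{-(t-R)/\kappa}$. Thus $F(t+1)=o(\varepsilon)$, and some $t'\in[t,t+1]$ satisfies
$$
f(t')\ge\delta\varepsilon/2. \tag{9}
$$
Put $Y=t'^2/4$. In the variables (6), define
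$$
Z(y)=\int e^{-(1+\zeta)y}\,d(\Lambda_P+\Lambda_Q),
$$
where $\Lambda_P,\Lambda_Q$ are the mixing laws.

For $|u|\le t'+1$, we have $(u-m)^2/(2v)=u^2/(2v)+O(t)$. Hence $Z(Y)\le e^{O(t)}\varepsilon$. For $|u|\le t'$ and any fixed $j\ge2$, the same estimate and (3) give
$$
\sup_{[u-1,u+1]}|F|\le e^{O(t)}\eta_1\sqrt{Z(y)},\qquad \sup_{[u-1,u+1]}|F^{(j)}|\le e^{O(t)}Z(y).
$$
Since $Z\le2$, Appendix A.3 yields $|f(u)|\le e^{O(t)}\eta_1^{1-1/j}\sqrt{Z(y)}$. The function $e^{2y}Z(y)$ is nondecreasing because $\zeta\le1$. Therefore
$$
e^y|f(u)|\le e^{Y+O(t)}\eta_1^{1-1/j}\sqrt\varepsilon\qquad(|u|\le t'). \tag{10}
$$

*Step 2: allowing nonzero means.* For $u=2\sqrt y$, put
$$
\psi_1(y)=e^y\big(f(u)+f(-u)\big),\qquad \psi_2(y)=e^yu\big(f(u)-f(-u)\big).
$$
Expand $\cosh(mu/v)$ and $u\sinh(mu/v)$ in powers of $y$. A single component contributes to either $\psi_i$ a function
$$
e^{-\zeta y}\sum_{l\ge0}a_ly^l,\qquad |a_l|\le C^{l+1}/(2l)!.
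$$
Let $\mathcal E(\psi)=\psi(Y)-\int_0^Yg\psi$, with $g$ and $c$ from Lemma 5. Choose $\rho\in(0,c/2]$ so that closed discs of radius $\rho$ about points of $[k,1]$ lie in $\mathcal V$. Cauchy's estimates in $\zeta$ give
$$
|\mathcal E(y^le^{-\zeta y})|\le l!\,\rho^{-l}e^{-cY/2}e^{-\zeta Y}.
$$
The series $\sum_l C^{l+1}l!\,\rho^{-l}/(2l)!$ converges. Summing over $l$ and integrating over the mixing laws, we obtain
$$
|\mathcal E(\psi_i)|\le Ce^{-cY/2}e^YZ(Y). \tag{11}
$$

*Step 3: extrapolation.* We have $2e^Yf(t')=\psi_1(Y)+\psi_2(Y)/t'$. Bound $\int g\psi_i$ by the Cauchy–Schwarz inequality and (10), and then add (11). Since $Y\ge L/2-O(\sqrt L)$ by (5),
$$
|f(t')|\le\varepsilon^{1-o(1)}\Big(\eta_1^{1-1/j}\varepsilon^{-(\alpha+\vartheta)/2}+\varepsilon^{c/4}\Big).
$$
Choose $j$ with $(1-1/j)(\alpha+3\vartheta)\ge\alpha+2\vartheta$. The right side is then $o(\varepsilon)$, contradicting (9). Lemma 1 completes the proof, since $\vartheta$ was arbitrary. ∎

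### 4.3 Lower Bound for Varying Covariances

*Proof of Theorem 1(i), lower bound.* The univariate model grows with $\kappa$, and $\alpha(\kappa)\to1$ as $\kappa\uparrow2$. It therefore suffices to treat $\kappa<2$.

Take $G_0=\mathcal N(0,1)$ and define $t$ by $\Psi(t)=(1-\delta)\varepsilon/2$. Put $Y=t^2/4$, so that $\varepsilon=e^{-2Y+o(Y)}$. Use Case A with $\lambda=a\in(k,1)$. By (7),
$$
h(k)<h_0,\qquad h(k)\to1-\alpha(\kappa)\quad\text{as }a\downarrow k. \tag{12}
$$
Define coefficients $c_j$ by the partial fraction expansion
$$
\frac{B(k)}{(w-k)B(w)}=\frac1{w-k}+\sum_j\frac{c_j}{w-x_j}. \tag{13}
$$
Thus $c_j=B(k)/((x_j-k)B'(x_j))$, and Lemma 4 gives
$$
\sum_j|c_j|e^{-x_jY}\le e^{-kY}e^{-(h_0-h(k)-o(1))Y}. \tag{14}
$$

Put $\psi(y)=e^{-ky}+\sum_jc_je^{-x_jy}$. By (6), $f(u)=(2\pi\kappa)^{-1/2}e^{-y}\psi(y)$ is the density of a centered Gaussian sum with variances in $[1,\kappa]$. Its coefficient on $G_*=\mathcal N(0,\kappa)$ is one. A component with parameter $\zeta$ has tail $e^{-(1+\zeta)Y+o(Y)}$ at $t$, uniformly in $\zeta$. Hence (14) verifies the hypotheses of Lemma 2(b).

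Since $|B|=1$ on the imaginary axis, (13) shows that the Fourier transform of $\psi\mathbf 1_{y>0}$ has modulus $|B(k)|/\sqrt{\tau^2+k^2}$ at frequency $\tau$. The Plancherel and Hausdorff–Young inequalities give $\|\psi\|_2+\|\psi\|_6\le C|B(k)|$. Using Hölder's inequality on $(0,1)$, we get
$$
\int\frac{f^2}{\phi}\,du=C\int_0^\infty\frac{\psi(y)^2}{\sqrt y}\,dy\le C'B(k)^2=e^{2YU(k)+o(Y)}.
$$
Lemma 2 now yields
$$
N^*\ge\exp\big(4Y-2(1+k)Y-2YU(k)-o(Y)\big)=\varepsilon^{-(1-h(k))+o(1)}.
$$
Let $a\downarrow k$ and use (12). ∎

### 4.4 Common Covariance

*Proof of Theorem 1(ii).* In both bounds $t\sim\sqrt{2L}$, so $Rt\log t\sim(D/\sqrt8)\sqrt L\log L$.

*Upper bound.* Let $P,Q$ be confusable at $t$. Use Case B with $a=R$, $\lambda>R$ and $Y=t$. Let $p$ be the polynomial of degree less than $J=\lambda t+O(1)$ that interpolates $m\mapsto\Psi(t-m)$ at the nodes. Hermite's remainder formula states that
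$$
\Psi(t-m)-p(m)=\frac{B(m)}{2\pi i}\oint_\Gamma\frac{\Psi(t-w)}{B(w)(w-m)}\,dw.
$$
Uniformly for bounded complex $w$, $|\Psi(t-w)|$ is comparable to $\Psi(t)|e^{tw}|$ as $t\to\infty$. Thus (8) gives
$$
|\Psi(t-m)-p(m)|\le e^{-ct}\Psi(t-m)\qquad(|m|\le R).
$$
In particular, $|p|\le e^{O(t)}\varepsilon$ on $[-R,R]$. By Appendix A.4, the coefficients of $p$ obey a bound of the same form.

For $j\ge1$, integration by parts gives
$$
\int m^j\,d(\Lambda_Q-\Lambda_P)=\int\mathrm{He}_j\,f=j\int\mathrm{He}_{j-1}\,F.
$$
By (3), $|F(u)|\le C\eta_1e^{-u^2/8}$. Also $|\mathrm{He}_j(u)|\le(|u|+\sqrt j)^j$. The $j$th moment difference is therefore at most $\eta_1(Cj)^{j/2}$ in absolute value. Consequently
$$
\delta\varepsilon\le F(t)\le\varepsilon\big(\eta_1e^{O(t)}J^{J/2}+2e^{-ct}\big).
$$
This is impossible if $\eta_1^2\le e^{-(\lambda+\vartheta)t\log t}$ for a fixed $\vartheta>0$. Apply Lemma 1, and let $\lambda\downarrow R$ and $\vartheta\downarrow0$.

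*Lower bound.* Fix $a\in(0,R)$. Translate the available means to $[-a,m_*]$, where $m_*=2R-a>a$. Take $G_0=\mathcal N(-a,1)$ and $G_*=\mathcal N(m_*,1)$, and choose $t$ as in Lemma 2(b).

Use Case B with $\lambda=a$ and $Y=t$. Define $c_j$ by (13) with $m_*$ in place of $k$. Lemmas 3 and 4 give
$$
\sum_j|c_j|e^{tx_j}\le e^{tm_*}e^{-(h_0-h(m_*)-o(1))t},\qquad h(m_*)<h_0.
$$
Thus $\omega=G_*+\sum_jc_j\mathcal N(x_j,1)$ satisfies the hypotheses of Lemma 2(b).

Its signed mixing measure $\Lambda$ has total variation $e^{O(t)}$. The moments of $\Lambda$ of order less than $J$ vanish, because the rational function in (13) is now $O(w^{-J-1})$ at infinity. Hence
$$
\int\frac{f^2}{g_0}=\sum_{l\ge J}\frac1{l!}\Big(\int(m+a)^l\,d\Lambda\Big)^2\le\frac{e^{O(t)}}{J!}.
$$
Lemma 2 gives $\log N^*\ge(a+o(1))t\log t$. Let $a\uparrow R$. ∎

## 5. Mixtures with Finitely Many Components

**Theorem 2.**

(i) For each $K\ge1$ there are positive constants $C_K,c_K,\varepsilon_K$ with the following properties. If $\varepsilon\le w/10$, then
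$$
N^*(\mathcal F(K,w))\le C_K\,\frac{n\,L^{4K-2}}{w^2\delta^2}.
$$
If $w\le1/(2K-1)$, $\delta\le1/2$ and $\varepsilon\le\varepsilon_K$, then $N^*(\mathcal F(K,w))\ge c_KL^{4K-2}/\delta^2$.

(ii) Fix $K\ge2$, $\delta$, and $\mathcal S$ with $\kappa>1$. Then $N^*(\mathcal C_K(\mathcal S))=\varepsilon^{-(1-k)+o(1)}$.

The robust certificate attains the upper bounds.

Both upper bounds follow from the next inequality. Its constant depends only on the number of terms, however much cancellation occurs among them.

**Theorem 3 (Extrapolation of Gaussian sums).** Let $F(u)=\sum_{j=1}^Jc_j\Psi((u-m_j)/\sigma_j)$. If $z_j=(t-m_j)/\sigma_j\ge1$ for all $j$, then
$$
|F(t)|\le C_J\,\sup_{u\in\mathbb R}|F(u)|\ \max_jz_j^{2J-2}\Psi(z_j).
$$
The exponent $2J-2$ cannot be reduced.

### 5.1 Properties of Gaussian Sums

Fix $J$ and put $r=2J-2$. We measure distances between parameters $(m,\sigma)$ in the hyperbolic metric of the upper half-plane. This metric is invariant under increasing affine maps of $\mathbb R$, and its closed balls are compact.

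Let $\mathcal K=\{|m|\le1,\ 1\le\sigma^2\le2\}$. For $0<a\le1/2$, let $T_a\omega$ be the dilation of $\omega$ by $a$, convolved with $\mathcal N(0,1-a^2)$.

Call $\omega$ *normalized* if $m_1=0$ and $\min_j\sigma_j=1$. For a normalized sum, put
$$
\Delta(\omega)=\max_j|m_j|+\max_j\sqrt{\sigma_j^2-1}.
$$
If $\Delta(\omega)\le a\le1/2$ and $a>0$, then
$$
\omega=T_a\omega^a,\qquad \omega^a=\sum_jc_j\,\mathcal N\Big(\frac{m_j}a,\ 1+\frac{\sigma_j^2-1}{a^2}\Big). \tag{15}
$$
The sum $\omega^a$ is normalized, has parameters in $\mathcal K$, and satisfies $\Delta(\omega^a)=\Delta(\omega)/a$.

**Lemma 6.** Let $\omega$ have at most $J$ terms and density $f$.

(a) If its parameters lie in $\mathcal K$, then $|f(u)|\le C_J\|\omega\|e^{-u^2/C_J}$.

(b) If its parameters lie in $\mathcal K$, then $\|T_a\omega\|\ge c_Ja^r\|\omega\|$.

(c) If its terms split into sums $\omega_1,\omega_2$ whose parameter sets are at distance at least $d>0$, then $\|\omega_1\|+\|\omega_2\|\le C_{J,d}\|\omega\|$.

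*Proof.* See Appendix B.

### 5.2 Proof of the Extrapolation Inequality

We prove a stronger statement by induction on $J$. For $\tau\ge0$, put
$$
z_j=\frac{t-m_j}{\sqrt{\sigma_j^2+\tau}},\qquad \lambda_j=\frac{t-m_j}{\sigma_j^2+\tau}.
$$
We claim that if all $z_j\ge1$, then
$$
\big|(\omega*\mathcal N(0,\tau))((t,\infty))\big|\le C_J\|\omega\|\max_j(1+\lambda_j\sigma_j)^r\Psi(z_j). \tag{16}
$$
The claim is affine invariant and is trivial for $J=1$.

Fix $d_0>0$ so small that every normalized sum with parameter diameter less than $d_0$ has $\Delta\le1/4$. Call a sum *spread* if its parameter diameter is at least $d_0$. A spread sum splits into two nonempty groups at distance at least $d_0/J$. Lemma 6(c) and the induction hypothesis prove (16) for spread sums.

Otherwise normalize $\omega$, so that $\Delta\le1/4$. Since $t\ge1$, all the numbers $\lambda_j\sigma_j$ are within a universal factor of $\lambda=\lambda_1$. Set
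$$
a=\max\{\Delta,\ \min(1/2,1/\lambda)\}.
$$
Then $1/a\le2(1+\lambda)$. Let $\omega'$ be the dilation of $\omega^a$ by $a$, and put $\tau'=\tau+1-a^2$. By (15) and Lemma 6(b),
$$
\omega*\mathcal N(0,\tau)=\omega'*\mathcal N(0,\tau'),\qquad \|\omega'\|\le Ca^{-r}\|\omega\|.
$$
The pair $(\omega',\tau')$ has the same $z_j$ and $\lambda_j$ as $(\omega,\tau)$. The variances of $\omega'$ lie in $[a^2,2a^2]$.

*Case 1: $a=\Delta$.* Then $\Delta(\omega^a)=1$, so $\omega'$ is spread. Applying (16) to it bounds the left side of (16) by
$$
C(1+\lambda a)^ra^{-r}\|\omega\|\max_j\Psi(z_j)\le C'(1+\lambda)^r\|\omega\|\max_j\Psi(z_j).
$$

*Case 2: $a>\Delta$.* Then $\lambda a\le1$. Lemma 6(a) gives $|\omega'|\le C\|\omega'\|\mathcal N(0,C_1a^2)$ as measures, for some $C_1\ge2$. The left side of (16) is thus at most $C\|\omega'\|\Psi(z')$, where $z'=t/\sqrt{\tau'+C_1a^2}$. Moreover,
$$
0\le z_1^2-z'^2\le C_1a^2\lambda^2\le C_1.
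$$
For $z\ge0$, $\Psi(z)$ is comparable to $e^{-z^2/2}/(1+z)$. Hence $\Psi(z')\le C\Psi(z_1)$, and (16) follows from the bound on $1/a$.

Finally, the density of $\omega$ has at most $r$ sign changes by Appendix A.2. Therefore $\|\omega\|\le2(r+1)\sup|F|$. Taking $\tau=0$ in (16) proves the inequality. Sharpness is shown in Section 5.3. ∎

### 5.3 Proof of the Sample Complexity Bounds

*Upper bound in Theorem 2(i).* In a confusable pair from $\mathcal F(K,w)$, each component has $\Psi(z_j)\le\varepsilon/w\le0.1$, so $z_j\ge1$. Since $z^2\le2\log(1/\Psi(z))$, it follows that
$$
z_j^{4K-2}\Psi(z_j)\le C_K(\varepsilon/w)L^{2K-1}.
$$
Theorem 3 with $J=2K$ gives $\delta\le C_K\eta_0L^{2K-1}/w$. This fails at the stated sample size, so Lemma 1 applies.

*Lower bound in Theorem 2(i).* For an integer $d\ge1$, put
$$
y_j=\cos(j\pi/d),\qquad c_j=(-1)^j\,2/d\qquad(0\le j\le d), \tag{17}
$$
and then halve $c_0$ and $c_d$. These are proportional to the divided-difference weights at the Chebyshev extrema. For smooth $g$ there is $y\in[-1,1]$ with
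$$
\sum_jc_jg(y_j)=2^{2-d}g^{(d)}(y)/d!. \tag{18}
$$
The positive and negative coefficients each have total mass one. We can therefore define mixtures $Q,P$ by
$$
Q-P=\sum_jc_j\,\mathcal N(0,1+\theta y_j/t^2).
$$
For $d=2K-1$, each has $K$ components with weights at least $1/d$. In dimension $n$, take their products with $\mathcal N(0,I_{n-1})$.

For bounded $\theta$ and large $t$, all variances lie in $[0.9,1.1]$. Applying (18) to the densities gives
$$
|q(u)-p(u)|\le C(\theta/t^2)^d(1+|u|)^{2d}e^{-u^2/2.2}.
$$
Since $p(u)\ge ce^{-u^2/1.8}$,
$$
\chi(P,Q)\le C\theta^{2d}t^{-4d}. \tag{19}
$$
For the tails, $\partial_v^d\Psi(t/\sqrt v)=(2v)^{-d}\mathrm{He}_{2d-1}(z)\phi(z)$ with $z=t/\sqrt v$. For $\theta\le1$, all component tails at $t$ are comparable. Thus (18) gives, for $t\ge t_0(d)$,
$$
\bar Q(t)-\bar P(t)\ge c_*\theta^d\,\bar Q(t),\qquad c_*=c_*(d)>0. \tag{20}
$$

If $\delta\le c_*/2$, take $\theta^d=2\delta/c_*$. Choose $t$ by continuity so that $\bar Q(t)=(1+\delta)\varepsilon$. Then $\bar P(t)\le(1-\delta)\varepsilon$ and $t^2\sim2L$. Lemma 2(a) and (19) give $N^*\ge c_KL^{4K-2}/\delta^2$.

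If $c_*/2<\delta\le1/2$, take $\theta$ to be a large constant. The tail of component $j$ divided by $\Psi(t)$ tends to $e^{\theta y_j/2}$, so the node $y_0=1$ makes $\bar Q(t)\ge3\bar P(t)$. Choose $t$ with $\bar Q(t)=3\varepsilon/2$ and conclude as before.

Taking $d=J-1$ and $\theta=1$ gives $F(t)\ge c\Psi(t)$ and $\sup|F|\le Ct^{-(2J-2)}$. This proves sharpness in Theorem 3 for $J\ge2$. The case $J=1$ is trivial.

*Proof of Theorem 2(ii).* In a confusable pair, (5) gives $z_j=O(\sqrt L)$ and $\Psi(z_j)\le\varepsilon^{1/\kappa-o(1)}$. Theorem 3 then gives $\delta\varepsilon\le\eta_0\varepsilon^{1/\kappa-o(1)}$. Together with Lemma 1 and (4), this proves the upper exponent $\min\{1,2-2/\kappa\}=1-k$.

For the lower bound, take $\kappa'\in(1,2)$ with $\kappa'\le\kappa$. Apply Lemma 2 with $G_0=\mathcal N(0,1)$ and $\omega=G_*=\mathcal N(0,\kappa')$. The integral $\int f^2/\phi$ is a finite constant, and the resulting mixtures have at most two components. Hence $N^*\ge\varepsilon^{-2+2/\kappa'+o(1)}$. Let $\kappa'\uparrow\min\{\kappa,2\}$. ∎

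## 6. Comparison with the Wasserstein-2-Type Ambiguity Set

The ambiguity set of [1] contains the mixing laws on $\mathcal S$ that can be reached from a nominal law $\hat\Lambda$ at squared Bures–Wasserstein transport cost at most $\rho$. A standard way to calibrate such a ball is to make it contain the true distribution with high probability. The next result gives the cost of that requirement. It does not apply to radii chosen without a coverage guarantee.

**Proposition 1.** Let $n=1$ and $\mathcal S=\{0\}\times[1,\kappa]$ with $\kappa>1$, and fix $\delta$. Let $(\hat\Lambda,\rho)$ be any function of $N$ samples. Suppose that, under every $P\in\mathcal C(\mathcal S)$, with probability at least $0.9$ the ball contains a mixing law of $P$ and its robust constraint is a valid certificate. Then $N\ge\exp(\varepsilon^{-c})$ for small $\varepsilon$, where $c=c(\kappa)>0$.

*Proof.* Put $\kappa'=\min\{3/2,(1+\kappa)/2\}$. Map the nodes (17) affinely onto variances in $[1,\kappa']$. Let $Q,P$ be the centered mixtures given by the positive and negative coefficients. Their mixing laws have equal moments of order less than $d$, so
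$$
\int\frac{(p-q)^2}{\phi}=\sum_{l\ge d}\binom{2l}{l}4^{-l}\Big(\int(v-1)^l\,d(\Lambda_Q-\Lambda_P)\Big)^2\le C4^{-d}.
$$
Also $p\ge\phi/\sqrt{\kappa'}$. We can thus choose $d=O(\log(2N))$ so that the two sample laws have total variation distance at most $0.1$. Under $P$, with probability at least $0.7$, the ball then contains mixing laws of both $P$ and $Q$ and is valid for $P$. Fix such a sample.

A centered scale mixture determines its mixing law, by uniqueness of Laplace transforms. The supports of $\Lambda_P$ and $\Lambda_Q$ are at least $c/d^2$ apart, and the ground cost is $(\sigma-\sigma')^2$. The triangle inequality therefore gives $\rho\ge c/d^4$.

Moving a fraction $\min\{1,\rho/\kappa\}$ of $\hat\Lambda$ to variance $\kappa$ stays within the ball. Choose $t$ with $\bar P(t)=(1-\delta)\varepsilon$. This half-line is accepted, so
$$
c\,d^{-4}\,\Psi(t/\sqrt\kappa)\le\varepsilon.
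$$
On the other hand, $\Psi(t/\sqrt{\kappa'})\ge(1-\delta)\varepsilon$ implies $\Psi(t/\sqrt\kappa)\ge\varepsilon^{\kappa'/\kappa+o(1)}$. Thus $\log^4(2N)\ge\varepsilon^{-(1-\kappa'/\kappa)+o(1)}$. ∎

## 7. Conclusion

We determined the minimax sample size for certifying linear chance constraints under continuous and finite Gaussian mixture models. With an unrestricted mixing law, the model saves a power of $1/\varepsilon$ exactly when the covariance ratio is below two. With finitely many components of non-negligible weight, it gives an exponential saving. The half-space ambiguity set attains the optimal rate in each case.

The guarantees assume that the model contains the true law. The constants in Theorems 2 and 3 come from compactness and are not explicit. We have not determined the optimal joint dependence on $n$ and $\varepsilon$, or the computational cost of optimizing over all accepted decisions.

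## Appendix A. Known Results and Tools

**A.1 Vapnik–Chervonenkis bounds** [21, Sections 3 and 5]. There is a universal $C$ such that, with probability at least $0.9$, all open half-spaces $H\subset\mathbb R^n$ satisfy
$$
|P(H)-P_N(H)|\le C\min\Big\{\sqrt{\frac nN},\ \sqrt{\max\{P(H),P_N(H)\}\,\frac{n\log(2N)}N}\Big\}.
$$
The second bound implies $|\sqrt{P(H)}-\sqrt{P_N(H)}|\le C\sqrt{n\log(2N)/N}$.

**A.2 Sign changes** [10]. A nonzero linear combination of $J$ univariate Gaussian densities with distinct variances has at most $2J-2$ real zeros. Strict sign alternations persist under small perturbations. Hence the density of any Gaussian sum with $J$ terms has at most $2J-2$ sign changes, as does any pointwise limit of such densities.

**A.3 Landau–Kolmogorov inequality.** On an interval of length two, for $j\ge2$,
$$
\|F'\|_\infty\le C_j\big(\|F\|_\infty^{1-1/j}\|F^{(j)}\|_\infty^{1/j}+\|F\|_\infty\big).
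$$

**A.4 Polynomial coefficients.** If a polynomial of degree at most $J$ is bounded by $M$ on $[-R,R]$, its coefficients are bounded by $C_R^JM$. This follows from Bernstein's growth inequality and Cauchy's estimates.

## Appendix B. Omitted Proofs

We first describe the limits of Gaussian sums whose components may merge. Say that densities converge *dominatedly* if they converge pointwise and are all bounded by one function $Ce^{-u^2/C}$. Their $L^1$ norms and moments then converge. We pass to subsequences without comment.

**Lemma 7.** Let $\omega_i$ be Gaussian sums with $J$ terms and $\|\omega_i\|=1$, whose parameters converge in $\mathbb R\times(0,\infty)$. Along a subsequence, their densities converge dominatedly to $\sum_lp_lg_l$. Here the $g_l$ are the distinct limiting Gaussian densities, and the $p_l$ are polynomials that are not all zero.

*Proof.* We use induction on $J$, the case $J=1$ being clear.

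*Distinct limits.* Suppose that the parameter limits are not all equal. Group the terms by their limit, and let $A_i\ge1/J$ be the largest norm of a group. By induction, each group divided by $A_i$ converges dominatedly to some $p_lg_l$, and some $p_l$ is nonzero.

Comparing decay rates as $u\to+\infty$ shows that $\sum_lp_lg_l\ne0$. Hence $1/A_i=\|\omega_i\|/A_i$ has a finite positive limit, which proves the claim.

*Equal limits.* Normalize $\omega_i$ by convergent affine maps. Then $a_i=\Delta(\omega_i)\to0$. If $a_i=0$ along a subsequence, the claim is trivial.

Otherwise write $\omega_i=T_{a_i}\omega_i'$ by (15). Since $\Delta(\omega_i')=1$, the parameter limits of $\omega_i'$ are not all equal. By the first case, $\omega_i'/\|\omega_i'\|$ converges dominatedly to a nonzero continuous function.

By A.2, this function has at most $r$ sign changes. A polynomial of degree at most $r$ with the same sign pattern has a nonzero integral against it. Therefore the moments $M_{i,l}=\int u^l\,d\omega_i'$ satisfy
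$$
A_i:=\max_{0\le l\le r}a_i^l|M_{i,l}|\ge c\,a_i^r\|\omega_i'\|. \tag{21}
$$
Let $\phi_i$ be the density of $\mathcal N(0,1-a_i^2)$. Apply Taylor's formula to $\int\phi_i(u-a_is)\,d\omega_i'(s)$, using the Gaussian bound on $\omega_i'$. The density of $T_{a_i}\omega_i'$ is
$$
\sum_{l=0}^r\frac{(-a_i)^lM_{i,l}}{l!}\phi_i^{(l)}(u)+O\big(a_i^{r+1}\|\omega_i'\|e^{-u^2/C}\big). \tag{22}
$$
By (21), this density divided by $A_i$ converges dominatedly to $p\phi$ for a nonzero polynomial $p$. Again $1/A_i$ has a finite positive limit, and the claim follows. ∎

*Proof of Lemma 6.* (a) If the claim fails, there are sums of norm one with parameters in $\mathcal K$ whose densities exceed $ie^{-u^2/i}$ in absolute value somewhere, for $i=1,2,\dots$. This contradicts the domination in Lemma 7.

(b) Suppose that $\|\omega_i'\|=1$ and $a_i^{-r}\|T_{a_i}\omega_i'\|\to0$. By Lemma 7, $\omega_i'$ converges dominatedly to a nonzero limit. If $a_i\to0$, then (21) and (22) apply as above and give $\|T_{a_i}\omega_i'\|\ge ca_i^r$, a contradiction. If $a_i\to a>0$, then $T_a$ annihilates the limit. This is impossible because Gaussian convolution is injective.

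(c) Take a sequence with $\|\omega\|/(\|\omega_1\|+\|\omega_2\|)\to0$. We may assume that the split of the indices is fixed and that all pairwise parameter distances converge in $[0,\infty]$.

Group the terms into cells, placing two terms in the same cell when their distance tends to zero. Each cell belongs to only one of $\omega_1,\omega_2$. If $A_i$ is the largest norm of a cell, it follows that $\|\omega\|/A_i\to0$.

Apply affine maps so that a fixed cell attaining $A_i$ converges to the parameter $(0,1)$, and divide all densities by $A_i$. By Lemma 7, the cells that remain at bounded distance converge together to a function $\sum_lp_lg_l$. It is nonzero, because the $g_l$ are distinct and the chosen cell has norm one.

By part (a) and affine invariance, each remaining cell has density bounded by
$$
C\sigma^{-1}e^{-(u-m)^2/(C\sigma^2)},
$$
where $(m,\sigma)$ leaves every compact subset of the upper half-plane. Whether $\sigma\to0$, $\sigma\to\infty$ or $|m|\to\infty$, this bound tends to zero in measure on bounded intervals.

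The total density therefore converges locally in measure to a nonzero function. Fatou's lemma gives $\liminf\|\omega\|/A_i>0$, a contradiction. ∎
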